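# The shrunk smoothed bootstrap: when does it improve every linear functional?

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The shrunk smoothed bootstrap with a normal kernel is studied for populations with known mean and variance and a positive, locally Lipschitz density. In $r\ge3$ dimensions, slight smoothing harms some linear functional whenever a Fisher divergence of the population from the normal exceeds $4(r-1)/(r-2)$. This constant is best possible if and only if $r\ge7$. It follows that, for independent coordinates with a fixed non-normal distribution, some functional is harmed in all sufficiently high dimensions. In contrast, for an elliptical class containing all log-concave normal scale mixtures, every smooth, compactly supported linear functional is improved in every dimension. For $r\ge3$ a single bandwidth, depending only on the sample size, improves every nonconstant square-integrable linear functional throughout this class. Universal improvement fails at every non-normal population if quadratic functionals are admitted or, when all moments exist, if the mean and variance are estimated.

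*Some key words and phrases:* elliptical distribution; Fisher divergence; Hardy's inequality; Ornstein–Uhlenbeck semigroup; smoothed bootstrap; spatial median.

## 1. INTRODUCTION

### 1.1 Smoothing for many purposes

One set of bootstrap samples is often used to estimate many quantities, so it is natural to ask whether smoothing can be good for all of them. Silverman and Young (1987) gave a covariance criterion under which smoothing with shrinkage improves the estimate of a given linear functional. For one functional, arising from the correlation coefficient, they examined the criterion on two classes of populations: those reducible to radial symmetry, and those reducible in a particular way to independent marginals.

Later work has likewise concentrated on a given functional. Hall, DiCiccio and Romano (1989) showed that the gain is of second order for smooth functions of means, but can be much greater for quantile variances. Young (1990) and Wang (1995) modified the method of smoothing. Fernholz (1997) and Kozek and Jersky (2013) obtained variance reductions when the influence function or its derivative has jumps. De Angelis and Young (1992) give a review.

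At the normal distribution, Silverman and Young's criterion holds for all nonconstant smooth functionals, by the Gaussian Poincaré inequality (Chernoff, 1981). We know of no earlier result of this kind for any other population. Our aim is to find how far from the normal it extends.

Section 3 gives a lower bound for the greatest harm that slight smoothing does, and decides when the resulting threshold is sharp. Section 4 shows that the two classes above behave quite differently once all linear functionals are considered. Section 5 shows that linearity, and the use of a fixed mean and variance, cannot be dispensed with.

### 1.2 The shrunk smoothed bootstrap

Let $X_1,\ldots,X_n$ be a sample from an $r$-variate distribution $F$. As in Theorem 2 of Silverman and Young, the centre of shrinkage and the variance matrix used in smoothing are fixed. We take them to be those of $F$, and standardize. Thus $F$ is assumed throughout to belong to the class $\mathcal F_r$ of distributions with mean zero, identity variance matrix and a positive, locally Lipschitz density $f$.

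Let $Z$ have the standard normal density $\phi$. For a bandwidth $h$, put $t=\frac12\log(1+h^2)$ and

$$P_ta(x)=E\,a\{(1+h^2)^{-1/2}(x+hZ)\}.$$

The shrunk smoothed bootstrap estimate of $A(F)=\int a\,dF$ is $\hat A_h=n^{-1}\sum P_ta(X_i)$, and $\hat A_0$ is the standard bootstrap estimate. With moments taken under $F$,

$$n\,\mathrm{MSE}(\hat A_h)=\operatorname{var}(P_ta)+n(EP_ta-Ea)^2. \tag{1.1}$$

The operators $P_t$ form the Ornstein–Uhlenbeck semigroup, with generator $La=\Delta a-x\cdot\nabla a$. Let $\mathcal D$ be the class of smooth functions of compact support. For $a\in\mathcal D$, the derivative of (1.1) at $t=0$ is $2\operatorname{cov}(a,La)$. Silverman and Young's criterion is that this be negative.

Define the *margin* of $F$ by

$$\gamma(F)=\inf_{a\in\mathcal D,\ a\ne0}\frac{-\operatorname{cov}(a,La)}{\operatorname{var}(a)}. \tag{1.2}$$

If $\gamma(F)>0$, each such functional is improved by all sufficiently small $h>0$. If $\gamma(F)<0$, there is one that is harmed by all sufficiently small $h>0$. Both statements hold for every $n$. The normal distribution has margin 1.

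We measure departure from normality by the Fisher divergence

$$J(F)=\int|\rho|^2\phi,\qquad \rho=\nabla\log(f/\phi).$$

Note that the average is taken under $\phi$.

## 2. LINEAR FUNCTIONALS

We first express the margin as an eigenvalue, by the usual passage from a diffusion operator to a Schrödinger operator. Write $R=|x|$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue measure. Let $\mathcal H$ consist of the compactly supported functions in the Sobolev space $H^1$, and put

$$Q(g)=\int(|\nabla g|^2+Wg^2),\qquad W=\tfrac14R^2-\tfrac12r-\tfrac14|\rho|^2 .$$

Let $\chi_k(x)=\chi(x/k)$, where $\chi\in\mathcal D$ is radial, takes values in $[0,1]$ and equals 1 on the unit ball. Let $\mathcal B$ be the class of smooth $a$ for which $a$, $\nabla a$ and $La$ are bounded.

**LEMMA 1.** *The infimum (1.2) is unchanged if taken over nonconstant $a\in\mathcal B$. Moreover*

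$$\gamma(F)=\inf\{Q(g):\ g\in\mathcal H,\ \|g\|=1,\ \langle g,\sqrt f\rangle=0\}.$$

*Proof.* The functions $\nabla\chi_k$ and $L\chi_k$ are uniformly bounded and tend pointwise to zero. Given $a\in\mathcal B$, choose $c_k$ so that $a_k=\chi_k(a-c_k)$ has mean zero. Then $a_k\to a-Ea$ and $La_k\to La$ boundedly. So the infima over $\mathcal B$, over $\mathcal D$ and over the members of $\mathcal D$ with mean zero coincide.

For $a\in\mathcal D$, write $g=a\sqrt f=u\sqrt\phi$. Integration by parts and completion of the square give

$$-E(aLa)=\int(|\nabla a|^2+a\rho\cdot\nabla a)f=\int(|\nabla u|^2-\tfrac14|\rho|^2u^2)\phi=Q(g). \tag{2.1}$$

The last equality holds for all $g\in\mathcal H$. Since $f^{\pm1/2}$ are locally Lipschitz and $W$ is locally bounded, approximation in $H^1$ completes the proof. ∎

If $ELa=0$ for all $a\in\mathcal D$, the same approximation shows that $EP_ta$ is constant in $t$. Letting $t\to\infty$ shows that $F$ is then normal.

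The next theorem relates the margin to the existence of one bandwidth that serves for all functionals. Let $B(F)$ be the supremum of $|ELa|$ over $a\in\mathcal D$ with unit variance.

**THEOREM 1.** *(a) If $\gamma=\gamma(F)\ge0$ and $B=B(F)<\infty$, then for all $n$, $h$ and $a\in L^2(F)$,*

$$\mathrm{MSE}(\hat A_h)\le(e^{-2\gamma t}+nB^2t^2)\,\mathrm{MSE}(\hat A_0).$$

*(b) Suppose $F$ is not normal and that, for infinitely many $n$, some $h_n>0$ gives $\mathrm{MSE}(\hat A_{h_n})\le\mathrm{MSE}(\hat A_0)$ for all $a\in\mathcal D$. Then $\gamma(F)\ge0$, and for some nonzero $a\in\mathcal D$ the proportional reduction is $O(n^{-1})$.*

*Proof.* (a) For $a\in\mathcal D$ we have $P_ta\in\mathcal B$. By Lemma 1 and its proof,

$$\frac d{dt}\operatorname{var}(P_ta)\le-2\gamma\operatorname{var}(P_ta),\qquad \Big|\frac d{dt}EP_ta\Big|\le B\{\operatorname{var}(P_ta)\}^{1/2}.$$

Integrate and substitute in (1.1). In particular $E(P_ta)^2\le CEa^2$ on $\mathcal D$. Since $P_t$ has a positive kernel, this bound extends to $L^2(F)$ by Fatou's lemma, and the assertion extends by continuity.

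(b) Pass to a subsequence along which $t_n\to\tau\in[0,\infty]$. If $\tau>0$, then (1.1) forces $EP_\tau a=Ea$ for all $a\in\mathcal D$. Iteration of $P_\tau$ then shows that $F$ is normal, contrary to hypothesis. So $t_n\to0$, and differentiation of the variance at zero gives $\gamma(F)\ge0$.

Now take $a$ with $ELa\ne0$. For small $t$ the ratio of mean square errors is at least $1-Ct+cnt^2\ge1-C^2/(4cn)$, with positive constants $c$ and $C$. ∎

The constraint $\langle g,\sqrt f\rangle=0$ can be handled by a trace argument.

**LEMMA 2.** *Let $\mathcal G$ be a subspace of $\mathcal H$ containing every $\chi_k\sqrt f$. Suppose that $Q(g)\ge\lambda\|g\|^2$ on $\mathcal G$, and that $Q(g)\ge\lambda'\|g\|^2$ on the kernel of some linear form on $\mathcal G$. Then $Q(g)\ge(\lambda+\lambda')\|g\|^2$ for all $g\in\mathcal G$ orthogonal to $\sqrt f$.*

*Proof.* Let $\|g\|=1$, and let $g_k$ be $\chi_k\sqrt f$ scaled to unit norm. For large $k$, the pair $g,g_k$ is orthonormal. Its span has another orthonormal basis with one member in the given kernel. By invariance of the trace, $Q(g)+Q(g_k)\ge\lambda+\lambda'$. Finally $Q(g_k)\to0$, by (2.1) with $a=\chi_k$. ∎

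We close this section with some standard facts. Call a function *nonradial* if its mean over every sphere about the origin is zero; for $r=1$ this means odd. When $f$ is radial, both $Q$ and $\|\cdot\|^2$ are additive over the radial and nonradial parts of $g$. We use three Poincaré inequalities (Bakry, Gentil and Ledoux, 2014).

(i) If $\int u\phi=0$, then $\int|\nabla u|^2\phi\ge\int u^2\phi$. The right side may be doubled if $u$ is also even.

(ii) If $T$ has a gamma distribution with unit scale, then $\operatorname{var}u(T)\le E\{Tu'(T)^2\}$.

(iii) If $g$ is nonradial, the mean of $|\nabla g|^2-(\partial_Rg)^2-(r-1)g^2/R^2$ over each sphere is nonnegative.

For positive $\omega$, integration by parts gives

$$\int\{|\nabla g|^2+(\Delta\omega/\omega)g^2\}=\int\omega^2|\nabla(g/\omega)|^2. \tag{2.2}$$

If $\omega$ is radial, this remains true with $\nabla$ replaced by $\partial_R$. When $\omega$ is zero or infinite at the origin, we apply (2.2) first to functions vanishing near that point. These are dense if $r\ge2$, and dense among odd functions if $r=1$.

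## 3. A LOWER BOUND

### 3.1 The bound and its proof

**THEOREM 2.** *Let $r\ge3$. For every $F\in\mathcal F_r$,*

$$\sup_{a\in\mathcal D,\ a\ne0}\frac{\operatorname{cov}(a,La)}{\operatorname{var}(a)}\ \ge\ \frac{J(F)}4-\frac{r-1}{r-2}. \tag{3.1}$$

*Furthermore, $\sup\{J(F):F\in\mathcal F_r,\ \gamma(F)\ge0\}$ equals $4(r-1)/(r-2)$ if $r\ge7$, and is strictly smaller if $3\le r\le6$.*

The proof uses spatial signs about a spatial median. Centring a vector of test functions in this manner is a device of Weinberger (1956) and Hersch (1970). The special role of dimension seven for the map $x/|x|$ was found by Jäger and Kaul (1983). The closest analytic antecedent known to us is Vinokurov (2025, Theorems 1.6 and 1.8), who, following Karpukhin and Stern (2022), found the same threshold in an eigenvalue problem on spheres. In our problem the potential and the constraint both come from a single standardized density, and an extremal sequence has to respect this.

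*Proof of (3.1).* Let $y$ minimize $\int|x-y|\,\chi_k\sqrt{f\phi}\,dx$, and put

$$u_j(x)=\chi_k(x)\,(x_j-y_j)/|x-y|\qquad(j=1,\ldots,r).$$

Each $u_j\sqrt\phi$ lies in $\mathcal H$ because $r\ge3$. It is orthogonal to $\sqrt f$ by the stationarity condition for $y$. Also

$$\sum u_j^2=\chi_k^2,\qquad\sum|\nabla u_j|^2=|\nabla\chi_k|^2+(r-1)\chi_k^2|x-y|^{-2}.$$

Writing $|x-y|^{-2}=\int_0^\infty e^{-s|x-y|^2}ds$ gives

$$M(y)=\int\frac{\phi(x)}{|x-y|^2}dx=\int_0^\infty(1+2s)^{-r/2}\exp\Big(-\frac{s|y|^2}{1+2s}\Big)ds.$$

This is strictly decreasing in $|y|$, and $M(0)=1/(r-2)$. Apply Lemma 1 and (2.1) to each $u_j$ and add, to obtain

$$\gamma(F)\int\chi_k^2\phi\le\int|\nabla\chi_k|^2\phi+\frac{r-1}{r-2}-\frac14\int\chi_k^2|\rho|^2\phi .$$

Letting $k\to\infty$ proves (3.1). ∎

### 3.2 Dimensions three to six

The best constant in Hardy's inequality $\int|\nabla v|^2\ge C\int v^2/R^2$, for $v\in\mathcal D$ vanishing near the origin, is $(r-2)^2/4$. For $3\le r\le6$ this is less than $r-1$. By rescaling towards the origin, we can therefore find $v_1,v_2\in\mathcal D$, with disjoint supports avoiding the origin, such that $\int\{|\nabla v_i|^2-(r-1)v_i^2/R^2\}\phi<0$.

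By continuity there is a $\delta>0$ such that every $v=v_1\cos\theta+v_2\sin\theta$ satisfies

$$\int\{|\nabla v|^2-(r-1)v^2|x-y|^{-2}\}\phi\le-\delta\qquad(|y|\le\delta).$$

Take $\varepsilon>0$ small, and $k$ so large that $\chi_k=1$ on both supports. Choose $\theta$ so that $\int\sin(\varepsilon v)\sqrt{f\phi}=0$. This is possible because the integral changes sign when $\theta$ increases by $\pi$. Repeat the preceding proof with the $r+1$ functions

$$u_0=\sin(\varepsilon v),\qquad u_j=\chi_k\cos(\varepsilon v)\,(x_j-y_j)/|x-y|,$$

where $y$ is now a spatial median for the weight $\chi_k\cos(\varepsilon v)\sqrt{f\phi}$.

The sum of squares is still $\chi_k^2$. In the resulting inequality, $(r-1)/(r-2)$ is replaced by

$$(r-1)M(y)+\int\{\varepsilon^2|\nabla v|^2-(r-1)\sin^2(\varepsilon v)|x-y|^{-2}\}\phi .$$

If $|y|\le\delta$, this is at most $(r-1)M(0)-\delta\varepsilon^2+C\varepsilon^4$. Otherwise it is at most $(r-1)\sup_{|y|>\delta}M(y)+C\varepsilon^2$. The constants do not depend on $F$ or $k$. For a small fixed $\varepsilon$, both bounds are below $(r-1)/(r-2)$. This proves the assertion of Theorem 2 for $r\le6$.

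### 3.3 Dimensions seven and above

Let $r\ge7$ and fix $0<c<r-1$. We construct populations with positive margin for which $\liminf J\ge4c/(r-2)$.

Let $s$ be the smaller root of $s(r-2-s)=c$. Since $c<2(r-4)$, we have $0<s<2$, and also $s^2<c$. Let $\omega$ be $R^{-s}\sqrt\phi$ scaled to unit norm. Let $Q_c$ be the form $Q$ with $W$ replaced by $W_c=\frac14R^2-\frac12r-c/R^2$. We claim that

$$Q_c(g)\ge\kappa\|g\|^2-2\langle g,\omega\rangle^2,\qquad\kappa=\min\Big(2-s,\ 1-\frac c{r-1},\ \frac14\Big)>0. \tag{3.2}$$

To see this, note that $\Delta\omega/\omega=W_c+s$, and that $R^2/2$ has a gamma distribution with unit scale under the density $\omega^2$. For radial $g$, (2.2) and (ii) therefore give

$$Q_c(g)\ge2(\|g\|^2-\langle g,\omega\rangle^2)-s\|g\|^2.$$

For nonradial $g=u\sqrt\phi$, (iii) and (i) give

$$Q_c(g)=\int(|\nabla u|^2-cu^2/R^2)\phi\ge\{1-c/(r-1)\}\|g\|^2.$$

Adding the two parts proves (3.2).

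The numbers $2s\pm2\sqrt c$ have opposite signs. So there is a continuous piecewise linear function $z_k$, having only these two slopes, with $|z_k|\le1/k$. For $K\ge k$, let $\tilde f$ be the continuous radial function that is

- equal to $\omega^2\exp\{z_k(\log R)\}$ for $1/k\le R\le k$;
- proportional to $R^{-r-1}$ for $k\le R\le K$;
- proportional to $\phi$ on each of the regions $R\le1/k$ and $R\ge K$.

Let $f$ be $\tilde f$ normalized to be a density.

On $R\le1/k$ we have $\tilde f\le e^{1/k}\omega^2$. On $R\ge k$, for large $k$, we have $\tilde f\le\tilde f(k)(k/R)^{r+1}$, so the mass there is $O\{k^r\tilde f(k)\}=o(1)$. Hence $\|\sqrt f-\omega\|\to0$ as $k\to\infty$, uniformly in $K$.

If $K=k$, then $ER^2\to r-2s<r$ as $k\to\infty$. For fixed $k$, $ER^2$ is continuous in $K$ and tends to infinity with $K$. For large $k$ we may therefore choose $K$ so that $ER^2=r$, and then $F\in\mathcal F_r$.

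On $1/k<R<k$ we have $|\rho|^2=4c/R^2$ almost everywhere, so $\liminf J(F)\ge4c/(r-2)$. Moreover $W\ge W_c$ on $R<k$. On $k<R<K$ we have $W=\frac12-(r+1)^2/(4R^2)$, and it follows that $W\ge\frac14$ throughout $R>k/2$ when $k$ is large.

Choose smooth $\eta_1,\eta_2$ with $\eta_1^2+\eta_2^2=1$ and gradients $O(1/k)$, such that $\eta_1=1$ on $R\le k/2$ and $\eta_1=0$ on $R\ge k$. Expanding the gradients gives the standard localization identity, and then (3.2) yields

$$\begin{aligned}Q(g)&=Q(\eta_1g)+Q(\eta_2g)-\int(|\nabla\eta_1|^2+|\nabla\eta_2|^2)g^2\\&\ge\{\kappa-O(k^{-2})\}\|g\|^2-2\langle g,\eta_1\omega\rangle^2 .\end{aligned}$$

If $g$ is orthogonal to $\sqrt f$, then $|\langle g,\eta_1\omega\rangle|\le\|g\|\,\|\eta_1\omega-\sqrt f\|=o(1)\|g\|$. Thus $\gamma(F)\ge\kappa-o(1)>0$. Since $c$ may be taken arbitrarily close to $r-1$, the proof of Theorem 2 is complete. ∎

## 4. TWO CLASSES OF POPULATIONS

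### 4.1 Independent marginals

For independent coordinates, $J(F)$ is the sum of the marginal divergences $J_i$. If the coordinates have a common non-normal distribution, Theorem 2 shows that some linear functional is harmed once $r\ge3$ and $rJ_1>4(r-1)/(r-2)$. For double exponential marginals, $J_1=3-4/\sqrt\pi=0.743\ldots$, and this happens for all $r\ge7$.

The populations of Section 3.3 were specially constructed. The next result shows that $J=4$ is also the asymptotic threshold for many independent, symmetric, nearly normal coordinates.

**THEOREM 3.** *Suppose $F\in\mathcal F_r$ has independent symmetric coordinates, and that each component of $\rho$ satisfies $|\rho_i|\le2\varepsilon$, where $0<\varepsilon<1$. If $J(F)<4(1-\varepsilon)^2$, then $\gamma(F)>0$.*

*Proof.* Let $\bar u$ be the average of $u$ over $x_i$ under the standard normal law. Using $u^2\le\bar u^2/(1-\varepsilon)+(u-\bar u)^2/\varepsilon$, and (i) in the variable $x_i$, we get

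$$\frac14\int\rho_i^2u^2\phi\le\frac{J_i}{4(1-\varepsilon)}\int u^2\phi+\varepsilon\int(\partial_iu)^2\phi .$$

Put $j=J(F)/\{4(1-\varepsilon)\}$. Summing over $i$ gives

$$Q(u\sqrt\phi)\ge(1-\varepsilon)\int|\nabla u|^2\phi-j\int u^2\phi.$$

Since $W$ is even, odd and even functions can be treated separately. For odd functions, (i) gives the lower bound $1-\varepsilon-j>0$. For even functions orthogonal to $\sqrt f$, Lemma 2 with $\lambda=-j$ and $\lambda'=2(1-\varepsilon)-j$ gives twice this bound. ∎

### 4.2 Radial symmetry

Let $\mathcal E_r$ consist of those $F\in\mathcal F_r$ for which

$$f(x)\propto\exp\Big\{-\int_0^{|x|}\psi(z)\,dz\Big\},$$

where $\psi(z)$ is positive and nondecreasing on $(0,\infty)$, and $\psi(z)/z$ is nonincreasing.

The first monotonicity condition is log-concavity. The second holds for every scale mixture of spherical normal distributions, because $\psi(z)/z$ is then the posterior mean of the precision given $R=z$. After standardization, the class contains the symmetric hyperbolic distributions and the densities proportional to $\exp(-R^p)$ with $1\le p\le2$. For $r=1$ it also contains the logistic and Huber's least favourable distributions. The definition of $\mathcal E_r$ places no restriction on the dimension, and neither does the first part of the following result.

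**THEOREM 4.** *Every $F\in\mathcal E_r$ has $\gamma(F)\ge0.3$ if $r\ge2$, and $\gamma(F)\ge0.07$ if $r=1$.*

*Furthermore, there are absolute constants $c_1,c_2>0$ such that the bandwidth given by $\log(1+h^2)=c_1/n$ satisfies*

$$\mathrm{MSE}(\hat A_h)\le(1-c_2/n)\,\mathrm{MSE}(\hat A_0)$$

*for all $n\ge1$, $r\ge3$, $F\in\mathcal E_r$ and $a\in L^2(F)$.*

By Theorem 1(b), the order $n^{-1}$ of this uniform reduction cannot be improved at any non-normal population.

The proof uses a lemma established in Section 4.3. Put $m=\sqrt r$, and let $D=1$ if $r\ge2$ and $D=5/4$ if $r=1$.

**LEMMA 3.** *If $F\in\mathcal E_r$, then*

$$\{\psi(z)-z\}^2\le(z-m)^2+D\qquad(z>0). \tag{4.1}$$

*If also $r\ge3$, then $B(F)$ is at most an absolute constant.*

*Proof of Theorem 4.* Since $|\rho|=|R-\psi(R)|$, inequality (4.1) gives

$$W\ge\tfrac12mR-\tfrac14(3r+D).$$

Put $\beta=\sqrt m/2$ and $\omega=\exp(-\frac23\beta R^{3/2})$. Direct calculation gives

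$$\frac{\Delta\omega}\omega=\beta^2R-\frac{\beta(r-\frac12)}{\sqrt R},\qquad\frac{\Delta(R\omega)}{R\omega}=\beta^2R-\frac{\beta(r+\frac32)}{\sqrt R}+\frac{r-1}{R^2}.$$

We deduce three cases of the inequality

$$\int(|\nabla g|^2+\beta^2Rg^2)\ge\beta(r-\tfrac12+l)\int R^{-1/2}g^2. \tag{4.2}$$

First, it holds with $l=0$ for all $g$, by (2.2).

Secondly, it holds with $l=2$ for nonradial $g$, by (iii) and the radial form of (2.2) applied to $R\omega$.

Thirdly, it holds with $l=3$ for radial $g$ satisfying $\int R^{-1/2}g\omega=0$. Indeed, $T=\frac43\beta R^{3/2}$ has a gamma distribution with unit scale under the density proportional to $R^{-1/2}\omega^2$. If $g/\omega=u(T)$, the right side of (2.2) equals $3\beta\int Tu'(T)^2R^{-1/2}\omega^2$. By (ii), this is at least $3\beta\int R^{-1/2}g^2$.

Now $\frac12mR=2\beta^2R$, and for $N>0$ the minimum over $R$ of $\beta NR^{-1/2}+\beta^2R$ is $\frac34(mN)^{2/3}$. In each of the three cases, therefore, $Q(g)\ge\lambda_l\|g\|^2$, where

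$$\lambda_l=\frac{3r}4\Big[\Big\{1+\frac{l-\frac12}r\Big\}^{2/3}-1\Big]-\frac D4 .$$

Applying Lemma 2 to the radial functions, and then Lemma 1, gives

$$\gamma(F)\ge\min(\lambda_2,\ \lambda_0+\lambda_3).$$

By concavity of $x^{2/3}$, each $\lambda_l$ increases with $r$. The following lower bounds therefore prove the first assertion.

| | $\lambda_0$ | $\lambda_2$ | $\lambda_3$ |
|---|---|---|---|
| $r=1$ | $-0.591$ | $0.318$ | $0.666$ |
| $r=2$ | $-0.512$ | $0.428$ | $0.825$ |

For $r\ge3$, let $B_0$ be the bound on $B(F)$ in Lemma 3. By Theorem 1(a), the ratio of mean square errors is at most $1-0.6t+n(1+B_0^2)t^2$. The choice $t=0.3/\{n(1+B_0^2)\}$ gives the second assertion. ∎

Members of $\mathcal E_r$ have moments of all orders, so the approximation in Lemma 1 also applies to polynomials. In particular, Silverman and Young's conclusion that smoothing improves the sixth moment holds throughout $\mathcal E_1$.

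Neither monotonicity condition can be omitted. If $f\propto\exp(-cR^p)$ with $p>2$, then $W\to-\infty$ at infinity. Odd functions formed from two distant copies of a fixed bump then show that $\gamma(F)=-\infty$.

For the other condition, take the standardized multivariate Student distribution with fixed degrees of freedom exceeding two. As $r\to\infty$, the variable $y=R/m$ has a limiting distribution with a smooth positive density $w$. Let $a=v(y)$, where $v\ne0$ is smooth, is supported close to 1 and satisfies $\int vw=0$. Then $La\to(y^{-1}-y)v'$ uniformly, and

$$\operatorname{cov}(a,La)\to-\tfrac12\int v^2\{(y^{-1}-y)w\}'\,dy>0.$$

So the margin is negative for large $r$.

### 4.3 Some technical details

Here we prove Lemma 3. Put $q=r/ER$ and $b=\sqrt{r+1}$. Let $G$ have the gamma distribution with shape $r$ and rate $q$, so that $EG=ER$.

The logarithm of the ratio of the densities of $R$ and $G$ is concave. Unless the densities coincide, equality of their integrals and of their means forces their difference to have the sign pattern $-,+,-$. Subtracting from a convex function $\Phi$ its chord through the two crossing points gives

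$$E\Phi(R)\le E\Phi(G). \tag{4.3}$$

This is the crossing argument of Karlin and Novikoff (1963). Taking $\Phi(R)=R^2$, and using $ER\le m$, we obtain $m\le q\le b$.

Fix $z>0$ and put $p=\psi(z)$. The two monotonicity conditions give

$$p\min(1,R/z)\le\psi(R)\le p\max(1,R/z).$$

Integration by parts gives $E\{R\psi(R)\}=r$. If $E'$ denotes expectation under the probability measure $r^{-1}R^2dF$, it follows that

$$E'\min(1/R,1/z)\le1/p\le E'\max(1/R,1/z).$$

Equivalently, $|2/p-1/q-1/z|\le E'|1/R-1/z|$. Under $E'$, the variable $1/R$ has mean $1/q$ and variance $1/m^2-1/q^2$. The Cauchy–Schwarz inequality now yields

$$\Big(\frac1p-\frac1q\Big)\Big(\frac1p-\frac1z\Big)\le\frac14\Big(\frac1{m^2}-\frac1{q^2}\Big)\le\frac1{4rb^2}. \tag{4.4}$$

We verify (4.1) in four cases.

*Case 1: $p\le z$.* The result is immediate if $p\ge m$, so suppose $p<m$. The middle member of (4.4) is then at most $(1/p-1/q)/(2m)$. Hence $1/p-1/z\le1/(2m)$, and so $z<2m$. Using (4.4) again,

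$$(z-p)^2-(z-m)^2\le2(m-p)(z-p)\le\frac{p^2mz}{2rb^2}<1 .$$

*Case 2: $p>z$, $z\le b$ and $r\ge2$.* Since $2(b-m)\ge1/b$,

$$(b-z)^2\le(m-z)^2+1-z/b.$$

This suffices if $p\le b$. If $p>b$, then (4.4) gives $(p-b)(p-z)\le zp^2/(4rb)$. Maximizing over $p$ in the second step below, we find

$$(p-z)^2-(b-z)^2\le\frac zb\Big\{\frac{p^2}{2r}-(p-b)^2\Big\}\le\frac zb\cdot\frac{b^2}{2r-1}\le\frac zb .$$

Adding the last two displays gives (4.1).

*Case 3: $p>z>b$ and $r\ge2$.* Inequality (4.4) at the point $b$ implies $\psi(b)/b\le2m/(2m-1)$. Hence $p-z\le z/(2m-1)$. Maximizing over $z$ gives

$$(p-z)^2-(z-m)^2\le\frac m{4(m-1)}\le1,$$

since $m\ge\sqrt2>4/3$.

*Case 4: $p>z$ and $r=1$.* Let $k(R)=\max(zR,R^2)$, so that $k\psi\ge pR^2$. Since $\psi\ge p$ on $R>z$,

$$p\le E(k\psi)=Ek'\le z+2E(R\psi)/p=z+2/p .$$

Thus $d=p-z$ satisfies $d(d+z)\le2$. If $d\le1$ there is nothing to prove. Otherwise $1<d\le\sqrt2$ and $z\le2/d-d$. Bounding this convex function of $d$ by its chord on $[1,\sqrt2]$ gives $d\le1+(\sqrt2-1)(1-z)$. Hence

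$$d^2-(1-z)^2\le\{1-(\sqrt2-1)^2\}^{-1}<5/4.$$

This completes the proof of (4.1).

Now let $r\ge3$. The function $\psi$ is locally Lipschitz on $(0,\infty)$, with $0\le\psi'\le\psi/R$. Integration by parts gives $ELa=E(\ell a)$ for $a\in\mathcal D$, where

$$\ell=(\psi-R)\{\psi-(r-1)/R\}+1-\psi'.$$

Put $Y=1+|R-m|$. By (4.1),

$$|\psi-R|\le Y,\qquad|\psi-(r-1)/R|\le Y(2+m/R),\qquad|1-\psi'|\le1+Y/R.$$

Thus $|\ell|\le3Y^2(1+m/R)$, and

$$\ell^2\le144\{1+(R-m)^4+r/R^2+r(R-m)^4/R^2\}.$$

Each term on the right is convex in $R$; the last is a multiple of the square of the nonnegative convex function $(R-m)^2/R$. By (4.3), we may replace $R$ by $G$ in bounding the expectation.

Weighting by $r/G^2$ lowers the shape parameter to $r-2$ and introduces the factor $rq^2/\{(r-1)(r-2)\}\le6$. Gamma distributions with shape $r$ or $r-2$ and rate in $[m,b]$ have means within an absolute constant of $m$, and fourth central moments at most 5. So $E\ell^2$ is at most an absolute constant.

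Finally $E\ell=\lim EL\chi_k=0$, whence $B(F)^2\le E\ell^2$. ∎

## 5. MORE GENERAL FUNCTIONALS AND ESTIMATED MOMENTS

Silverman and Young treat nonlinear functionals through their linear approximations. In practice, too, the sample mean and variance matrix are commonly used in smoothing (Efron, 1982). Theorem 4 extends to neither situation at any non-normal population.

**THEOREM 5.** *Let $F\in\mathcal F_r$ be non-normal.*

*(a) For every nonzero $a\in\mathcal D$, there is a quadratic functional with linear approximation $A$ at $F$ whose mean square error is increased, for each large $n$, by all sufficiently small $h>0$.*

*(b) Suppose $F$ has moments of all orders, and that smoothing uses the sample variance matrix and shrinks towards the sample mean. Then the same conclusion holds for the linear functional defined by some polynomial $a$.*

*Proof.* (a) For $v\in\mathcal D$ and a distribution $H$, let

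$$\alpha(H)=A(H)+\lambda\int a\,d(H-F)\int v\,d(H-F).$$

Expanding the products of sample means shows that the derivative of the mean square error at $t=0$ is

$$2n^{-1}\big[\operatorname{cov}(a,La)+\lambda\{E(Lv)\operatorname{var}(a)+2E(La)\operatorname{cov}(a,v)\}\big]+O(n^{-2}). \tag{5.1}$$

If $ELa\ne0$, take $v=a$. Otherwise take any $v$ with $ELv\ne0$. The coefficient of $\lambda$ is then nonzero, and a suitable $\lambda$ makes the leading term positive.

(b) Some one-dimensional projection $Y$ of unit variance is non-normal. Write $\mu_k=EY^k$, and let $a$ be a polynomial in $Y$. If $S^2$ is the sample variance, the derivative of the estimate at $t=0$ is

$$n^{-1}\sum\{S^2a''(Y_i)-(Y_i-\bar Y)a'(Y_i)\}.$$

The derivative of its mean square error is therefore $2n^{-1}\operatorname{cov}(a,\tilde La)+O(n^{-2})$, where

$$\tilde La=a''-ya'+y^2Ea''+yEa'.$$

Suppose that $\operatorname{cov}(a,\tilde La)\le0$ for every polynomial $a$. Both $\tilde Ly$ and $\tilde Ly^2$ are constant. Adding arbitrary multiples of $y$ and $y^2$ to $a$ therefore forces

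$$\operatorname{cov}(Y,\tilde La)=\operatorname{cov}(Y^2,\tilde La)=0.$$

With $a=y^k$, the first equation gives

$$\mu_{k+1}=k\mu_{k-1}+(k-1)\mu_3\mu_{k-2}\qquad(k\ge2),$$

and in particular $\mu_5=7\mu_3$. With $a=y^3$, the second gives $\mu_5=4\mu_3$. Hence $\mu_3=0$, and the recursion produces the normal moments. These determine the distribution of $Y$, which is a contradiction. ∎

The term in $\lambda$ in (5.1) vanishes for all $a$ and $v$ exactly when $F$ is normal. The accuracy of the linear approximation in Silverman and Young's simulations, which used a normal population, therefore need not carry over to other populations.

We have not determined the exact supremum in Theorem 2 for $3\le r\le6$, and that theorem does not cover $r\le2$.
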